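\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\cX}{{\cal X}}
\newcommand{\cY}{{\cal Y}}
\newcommand{\cZ}{{\cal Z}}
\newcommand{\cU}{{\cal U}}
\newcommand{\cP}{{\cal P}}
\newcommand{\cQ}{{\cal Q}}
\newcommand{\cF}{{\cal F}}
\newcommand{\cG}{{\cal G}}
\newcommand{\bE}{\mathbf{E}}

\begin{document}
\title{Sphere-Packing Bounds and the Reliability of the Weak User for Broadcast Channels with Degraded Message Sets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study a discrete memoryless broadcast channel whose strong user decodes a common and a private message, while the weak user decodes the common message alone. Our main result concerns the largest error exponent of the weak user, over all codes that leave the strong user a positive exponent. Assume that the weak user's channel has no zero entries. Assume also that either the strong user's channel is less noisy than every column rescaling of it, or the private rate is below the strong user's capacity by more than an explicit constant. Then, at all positive rates, this exponent lies between a random coding bound and a sphere-packing bound that differ only in the range of Gallager's parameter. It is thus determined exactly above a threshold on the common rate, and at every positive common rate if the weak user may output a list of sufficiently large constant size.

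For any two channels without zero entries, we also give a single-letter outer bound on the pair of exponents at all positive rates. Under a stronger ordering of the channels, and above thresholds on the rates, we determine the entire exponent region.
\end{abstract}

\section{Introduction}
A broadcast channel (BC) \cite{Cover} connects one transmitter to several receivers. With two receivers and degraded message sets, the capacity region was found by K\"orner and Marton \cite{KM}, with no assumption on the ordering of the two channels. It is achieved by the hierarchical codes of Bergmans \cite{Bergmans}, in which the common message selects a cloud center and the private message selects a codeword in the cloud.

The error exponents of these codes have been studied at length. Gallager \cite{Gal} let the weak user decode the cloud centers alone. K\"orner and Sgarro \cite{KS} did so with fixed composition codes and universal decoders. Kaspi and Merhav \cite{KaM} analyzed the optimal decoders, and evaluated in particular the best exponent of the weak user subject to a positive exponent for the strong user. Averbuch and Merhav \cite{AM} found the exact exponents of the fixed composition ensemble, and expurgated bounds followed in \cite{AWM}.

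These results leave open whether other codes do better. For a single user, the sphere-packing bound answers this question above the critical rate \cite{SGB}. For the BC, upper bounds were given in \cite{KS} and, in the Gaussian case, in \cite{WPA}, but we know of no published counterpart of the single-user theorem. The recent tight converse of Tan \cite{Tan} concerns the Gaussian BC at a fixed error probability. The difficulty is that the dominant noise of a hierarchical code depends on the cloud center, and an arbitrary code has no cloud centers. The auxiliary variable that replaces them in a converse is built from channel outputs, so it changes when the noise is changed.

In this work we overcome this circularity when the weak user's channel is positive. Under either of two conditions, the sphere-packing exponent of the hierarchical ensemble bounds the weak user's exponent for every code, at all positive rates (Theorem 1). The first condition covers the binary symmetric example of \cite{KaM}. It also covers an erasure channel paired with a binary symmetric channel (BSC) whenever the former is less noisy, including the range in which the pair is not degraded. The second condition limits the private rate and needs no ordering. When both channels are positive, we bound the two exponents jointly (Theorem 2) and give conditions under which their region is known exactly (Theorem 3). The exponents are not assumed to be small.

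The proof visits the coordinates in random order and tilts each channel according to the current posterior of the input. The main step is to make the result depend continuously on the tilting parameters, uniformly in the block length, so that a fixed-point theorem can tune them. Several ingredients are borrowed. Change of measure to a test channel is Haroutunian's method (see \cite{CK}). Sequential tilting over subblocks appears in Augustin's bound for channels with feedback, as completed by Nakibo\u{g}lu \cite{Nak}. Stabilizing a posterior by revealing a few symbols is the pinning idea of Montanari \cite{Mon}. Conditioning on an event before single-letterization is used in strong converses \cite{TW}.

Section 2 gives the setting, and Section 3 states the results. The test channels are built in Section 4 and the converse is derived in Section 5. Section 6 proves the theorems and treats binary channels.

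\section{Preliminaries}
All alphabets are finite and logarithms are natural. For a channel $V$ and an input distribution $\pi$, we write $V_x$ for the row $V(\cdot|x)$, $\pi V$ for the output distribution, and $I(\pi,V)$ for the mutual information. Also, $D(V\|W|\pi)=\sum_x\pi(x)D(V_x\|W_x)$. The R\'enyi divergence is $D_\alpha(b\|S)=\frac1{\alpha-1}\log\sum b^\alpha S^{1-\alpha}$. For $\rho>0$ it satisfies \cite{EH}
\begin{equation}\label{var}
\begin{split}
D_{1/(1+\rho)}(b\|S)&=\min_Q\{D(Q\|S)+\rho^{-1}D(Q\|b)\},\\
D_{1+\rho}(b\|S)&=\max_Q\{D(Q\|S)-(1+\rho^{-1})D(Q\|b)\}.
\end{split}
\end{equation}

The strong user has the channel $W_1:\cX\to\cY$, of capacity $C_1$, and the weak user has $W_2:\cX\to\cZ$. A channel is \emph{positive} if all its entries are. For positive $W_j$, let $w_j$ be its smallest entry, and put
\[
\Delta_j=\max_{x,x',o,o'}\log\frac{W_j(o|x)W_j(o'|x')}{W_j(o|x')W_j(o'|x)},\qquad
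\kappa_j(\rho)=(1+\rho)e^{\Delta_j\rho/(1+\rho)} .
\]
A \emph{rescaling} of $W_2$ is obtained by multiplying its columns by positive numbers and normalizing the rows. $W_1$ is \emph{less noisy} than $V$ if $I(\pi,W_1)-I(\pi,V)$ is concave in $\pi$.

A code of length $n$ maps independent uniform messages, $M$ (common) and $J$ (private), to a codeword. The messages take at least $e^{nR_{yz}}$ and $e^{nR_y}$ values, respectively. Throughout, $R_y,R_{yz}>0$. The strong user decodes $(M,J)$. The weak user outputs a list of fixed size $L$ and errs if $M$ is not on it, so $L=1$ is ordinary decoding. A pair of positive numbers $(E_y,E_z)$ is \emph{$L$-attainable} if some sequence of codes has average error probabilities at most $e^{-n(E_y-o(1))}$ and $e^{-n(E_z-o(1))}$. The \emph{reliability of the weak user}, $E^*_L$, is the supremum of $E_z$ over such pairs, or zero if there are none. For $L=1$ this is the quantity considered in \cite{KaM}, but optimized over all codes.

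An \emph{ensemble} is a distribution $P=P_{UX}$ with finite $\cU$. For $\rho>0$, define
\begin{align*}
a_\rho(P)&=\min_{V(z|u,x)}\{I_V(U;Z)+\rho^{-1}D(V\|W_2|P)\},\\
c_\rho(\pi)&=\min_{V(y|x)}\{I(\pi,V)+\rho^{-1}D(V\|W_1|\pi)\},\\
b_\rho(P)&=\sum_uP(u)\,c_\rho(P_{X|U=u}),\qquad c_\rho(P)=c_\rho(P_X).
\end{align*}
As $\rho\downarrow0$, these increase to $a_0=I(U;Z)$, $b_0=I(X;Y|U)$ and $c_0=I(X;Y)$. Given exponents and $\rho_1,\rho_2,\rho_3>0$, we abbreviate
\[
t_y=R_y+E_y/\rho_1,\qquad t_z=R_{yz}+E_z/\rho_2,\qquad t_s=R_y+R_{yz}+E_y/\rho_3 .
\]
By the random coding bound of \cite{KS} (see \cite[eqs.\ (19), (26), (27)]{AM}, and use $[s]^+\ge\rho s$), a pair is $1$-attainable if
\begin{equation}\label{rc}
t_y\le b_{\rho_1}(P),\qquad t_z\le a_{\rho_2}(P),\qquad t_s\le c_{\rho_3}(P)
\end{equation}
for some $P$ and $\rho_1,\rho_2,\rho_3\in(0,1]$.

For $L$-attainability, $\rho_2$ may range over $(0,L]$. To see this, let the weak user list the $L$ cloud centers of largest empirical mutual information with its output. If the true center has value $\hat I$, each other center reaches $\hat I$ independently, with probability at most $e^{-n\hat I+o(n)}$. An error requires $L$ such centers, and so has probability at most $e^{-nL[\hat I-R_{yz}]^++o(n)}$. Summing over conditional types gives the claim.

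\section{Main Results}
\subsection{The weak user}
Let $\cP$ be the set of ensembles with $I(X;Y|U)\ge R_y$ and $I(X;Y)\ge R_y+R_{yz}$. With the supremum of an empty set taken as zero, define
\begin{align*}
E_{r,L}&=\sup_{P\in\cP}\ \sup_{0<\rho\le L}\rho\,[a_\rho(P)-R_{yz}],&
R_0&=\sup_{P\in\cP}a_1(P),\\
E_{sp}&=\sup_{P\in\cP}\ \sup_{\rho>0}\rho\,[a_\rho(P)-R_{yz}],&
K&=\sup_{P,\ \rho>0}\kappa_2(\rho)a_\rho(P).
\end{align*}
The last supremum is over all ensembles, so $K$ depends only on $W_2$. We will see that $K\le e^{\Delta_2}\Delta_2^2/8$.

\begin{theorem}
Let $W_2$ be positive and let $W_1$ be arbitrary. Assume one of the following:
\begin{itemize}
\item[(A)] $W_1$ is less noisy than every rescaling of $W_2$;
\item[(B)] $R_y<C_1-K$.
\end{itemize}
Then, for every $L\ge1$,
\[
E_{r,L}\le E^*_L\le E_{sp}.
\]
The three quantities are equal if $R_{yz}\ge R_0$, and also if $L\ge R_{yz}^{-1}\log(1/w_2)$.
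\end{theorem}

A few comments are in order.

\noindent\textbf{1.} Under (A), the sum-rate constraint in $\cP$ is redundant for ensembles that give a positive value, since $I(U;Y)\ge I(U;Z)>R_{yz}$ for them. The bounds then take the classical form $\sup_\rho[E_0(\rho)-\rho R_{yz}]$, with
\begin{equation}\label{E0}
E_0(\rho)=\sup\{\rho\,a_\rho(P):\ I(X;Y|U)\ge R_y\}.
\end{equation}
For $L=1$ they therefore coincide at all common rates above a critical rate. We show in Section 6 that $a_0\ge a_1+w_2^2a_1^2/2$, so the critical rate is strictly below the largest achievable common rate whenever the latter is positive.

\noindent\textbf{2.} For a fixed ensemble, the weak user can gain from knowing the codewords in the clouds \cite{KaM,AM}. Wherever the bounds of Theorem 1 meet, this gain disappears once the fixed composition ensemble is optimized.

\noindent\textbf{3.} Some hypothesis such as (A) or (B) is needed; see Section 6.2.

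\subsection{Both users}
Our second result needs neither an ordering nor a restriction on the rates.

\begin{theorem}
Let $W_1$ and $W_2$ be positive. If $(E_y,E_z)$ is $L$-attainable, then there are an ensemble $P$ with $|\cU|\le|\cX|+|\cZ|$ and $\rho_1,\rho_2,\rho_3>0$ such that, with $\kappa=\kappa_1(\rho_1)\kappa_2(\rho_2)$,
\begin{equation}\label{outer}
t_z\le a_{\rho_2}(P),\qquad
t_y+\kappa t_z\le b_{\rho_1}(P)+\kappa a_{\rho_2}(P),\qquad
t_s\le c_{\rho_3}(P).
\end{equation}
Moreover, $\rho_1\le\sqrt{E_y}/(w_1R_y)$ and $\rho_2\le\sqrt{E_z}/(w_2R_{yz})$.
\end{theorem}

As the exponents vanish, $\kappa\to1$, and \eqref{outer} yields the K\"orner--Marton converse.

For positive $W_1$, let $R_{cr}(\rho)=\max_\pi I(\pi,V)$, where $V$ is the minimizer in $c_\rho(\pi)$. For $\rho=1$ this is the largest single-user critical rate over input compositions.

\begin{theorem}
Let $W_1$ and $W_2$ be positive and let $0<\bar\rho\le1$. Assume that $c_\rho(\pi)-\kappa_1(\rho)I(\pi,V)$ is concave in $\pi$ for every $\rho\le\bar\rho$ and every rescaling $V$ of $W_2$. Let $R_y>R_{cr}(\bar\rho)$, and let either $R_{yz}\ge R_0$ or $L\ge R_{yz}^{-1}\log(1/w_2)$. Then a positive pair $(E_y,E_z)$ is $L$-attainable if and only if \eqref{rc} holds for some $P$, some $\rho_1,\rho_3\in(0,1]$ and some $\rho_2\in(0,L]$.
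\end{theorem}

\section{Construction of the Test Channels}
\subsection{Single-letter tilts}
Let $\cQ=\{q:\ q(z)\ge w_2\text{ for all }z\}$ be a set of distributions on $\cZ$, and write $\alpha=1/(1+\rho)$. Both test channels have the form
\begin{equation}\label{tilt}
V(o|x)=k_xW(o|x)e^{-\rho\,\imath(x,o)},
\end{equation}
where $k_x$ normalizes the row and $\imath$ depends on a positive output distribution $S$. For the weak user, $W=W_2$ and $\imath=\log[S(z)/q(z)]$ with $q\in\cQ$, so $V$ is a rescaling of $W_2$. For the strong user, $W=W_1$ and $\imath=\log[V(y|x)/S(y)]$, which means $V_x\propto W_x^\alpha S^{1-\alpha}$. In this subsection $W$ is positive, with smallest entry $w$.

\begin{lemma}\label{Ltilt}
For every $\rho\ge0$, $q\in\cQ$ and input distribution $r$, exactly one $S$ satisfies $S=rV$. Its entries are at least $w$. The resulting channels, $V^z_{\rho,q,r}$ and $V^y_{\rho,r}$, are positive and continuous in their parameters.
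\end{lemma}

Lemmas 1--3 are proved in the Appendix. For each $x$, some output $o$ has $\imath(x,o)\le0$, and there $k_x\le V(o|x)/W(o|x)$. With Pinsker's inequality, this gives
\begin{equation}\label{kx}
\log k_x\le\min\big\{\log(1/w),\ w^{-1}\sqrt{D(V_x\|W_x)/2}\big\}.
\end{equation}

For $\rho>0$, put $\ell(\pi)=\rho^{-1}\sum_x\pi(x)\log k_x$. By \eqref{tilt}, any $\pi$ and $V'$ satisfy
\[
\rho^{-1}D(V'\|W|\pi)=\rho^{-1}D(V'\|V|\pi)+\ell(\pi)-\sum_{x,o}\pi(x)V'(o|x)\imath(x,o).
\]
We combine this with $D(V'\|V|\pi)\ge D(\pi V'\|\pi V)$ and \eqref{var}. For the weak user, take any positive distribution $q'$, and put $\lambda=\sum_zS(z)q'(z)/q(z)$ and $S'=Sq'/(\lambda q)$. Then
\begin{align}
D(\pi V'\|q')+\rho^{-1}D(V'\|W_2|\pi)
&=\ell(\pi)-\log\lambda+D(\pi V'\|S')+\rho^{-1}D(V'\|V|\pi)\notag\\
&\ge\ell(\pi)-\log\lambda+D_\alpha(\pi V\|S').\label{Zid}
\end{align}
For the strong user,
\begin{align}
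I(\pi,V')+\rho^{-1}D(V'\|W_1|\pi)
&=\ell(\pi)+(1+\rho^{-1})D(V'\|V|\pi)-D(\pi V'\|S)\notag\\
&\ge\ell(\pi)-D_{1+\rho}(\pi V\|S).\label{Yid}
\end{align}
In particular, $V^y_{\rho,\pi}$ is the minimizer in $c_\rho(\pi)$, which is unique on the support of $\pi$. Hence $R_{cr}(\rho)\le\rho^{-1}\log(1/w_1)$ by \eqref{kx}.

\begin{lemma}\label{Lren}
If the values of $\log(b/S)$ lie in an interval of length $\Delta$, then for every $s>0$,
\[
s\,e^{-\Delta|s-1|}D(b\|S)\le D_s(b\|S)\le s\,e^{\Delta|s-1|}D(b\|S),\qquad D_s(b\|S)\le s\Delta^2/8 .
\]
\end{lemma}

An ensemble enters our formulas only through the law $\nu$ of the posterior $\pi=P_{X|U}$. For an arbitrary law $\nu$ on the input simplex, set $b_\rho(\nu)=\bE c_\rho(\pi)$, $c_\rho(\nu)=c_\rho(\bE\pi)$ and
\[
a_\rho(\nu)=\inf_{q'>0}\bE\min_{V'}\{D(\pi V'\|q')+\rho^{-1}D(V'\|W_2|\pi)\}.
\]
These extend the earlier definitions. The functional $b_\rho$ is linear in $\nu$, and $a_\rho$ and $c_\rho$ are concave, being infima of concave functionals.

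\begin{lemma}\label{Lcard}
For every $\nu$ and $\rho>0$, some $q\in\cQ$ satisfies $\bE[\pi V^z_{\rho,q,\pi}]=q$. For any such $q$, $a_\rho(\nu)=\bE\ell(\pi)$, where $\ell$ is that of $V^z_{\rho,q,\pi}$. Given also $\rho'\ge0$, some ensemble with $|\cU|\le|\cX|+|\cZ|$ has the same $a_\rho$, $b_{\rho'}$ and input distribution as $\nu$.
\end{lemma}

\subsection{Steering by the posterior}
Let $\Theta$ be a compact convex subset of a Euclidean space. Let $V_{\theta,r}$ be positive channels, continuous in $\theta\in\Theta$ and in the input distribution $r$. Fix $0<\eta<1$ and a code of length $n$, and let $(x_1,\ldots,x_n)$ be the transmitted codeword. Below, \emph{w.h.p.} means with probability tending to one as $n\to\infty$, uniformly over codes, with all other parameters fixed.

Draw the following, independently of each other and of the messages: a uniform permutation $\sigma$ of $\{1,\ldots,n\}$; uniform positions $A_i\in\{1,\ldots,n\}$; Bernoulli($\eta$) variables $B_i$; and uniform variables $\omega_i\in[0,1]$. Put $X_i=x_{\sigma(i)}$ and $\Sigma=(\sigma,A^n,B^n)$. The \emph{hint} $\xi_i$ equals $x_{A_i}$ if $B_i=1$, and is blank otherwise.

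\begin{lemma}\label{Lsteer}
On this probability space there are processes $(r_i,Z_i)_{i\le n}$, one for each $\theta$, with the following properties. Write $V_i=V_{\theta,r_i}$ and $S_i=r_iV_i$.
\begin{itemize}
\item[(a)] $r_i$ is a function of $(M,\Sigma,\xi^{i-1},Z^{i-1})$. Given $(M,J,\Sigma,Z^{i-1})$, the law of $Z_i$ is $V_i(\cdot|X_i)$.
\item[(b)] W.h.p., $\Pr(Z^n,\xi^n|M,\Sigma)\le e^{\eta n}\prod_iS_i(Z_i)$.
\item[(c)] For every $\gamma>0$ there is $\gamma'>0$, independent of $n$ and of the code, such that if $|\theta-\theta'|\le\gamma'$, then w.h.p.\ the two processes satisfy $\sum_i(1\{Z_i\ne Z_i'\}+|r_i-r_i'|)\le\gamma n$.
\end{itemize}
\end{lemma}

Property (b) says that $S_i$ predicts $Z_i$ almost as well as the true posterior does. To obtain (c) as well, we steer by a posterior that ignores the most recent outputs.

\begin{proof}
Divide time into $N$ consecutive segments whose lengths differ by at most one. The constant $N$ is chosen below. Let $s(i)$ be the total length of the segments that precede the segment of $i$. Define two $\sigma$-fields by their generators:
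\[
\cF_i:\ M,\ \sigma^i,\ Z^i,\ (A,B,\xi)^i;\qquad
\cG_i:\ M,\ \sigma^{s(i)},\ Z^{s(i)},\ (A,B,\xi)^{i-1}.
\]
Here $\sigma^i=(\sigma(1),\ldots,\sigma(i))$. Note that $\cG_i\subset\cF_{i-1}$.

For $n\times|\cX|$ arrays, put $\langle f,g\rangle=n^{-1}\sum_{j,x}f(j,x)g(j,x)$, with norm $\|\cdot\|$. The $j$th row of $f$ is $f(j)$, with Euclidean norm $|f(j)|$. Define
\[
e(j,x)=1\{x_j=x\},\qquad f_i=\bE[e|\cF_{i-1}],\qquad g_i=\bE[e|\cG_i].
\]
Set $r_i=g_i(\sigma(i))$, and let $Z_i$ be the $\omega_i$-quantile of $V_i(\cdot|X_i)$. This is a valid recursion, and (a) holds. We need two estimates.

\emph{Calibration.} Fix a segment $I$, and let $\phi_i$, $i\in I$, be $\cG_i$-measurable arrays with entries in $[-1,1]$. Then for $t>0$,
\begin{equation}\label{cal}
\Pr\Big\{\Big|\sum_{i\in I}\langle e-g_i,\phi_i\rangle\Big|>tn\Big\}\le4e^{-\eta^2t^2n/128}.
\end{equation}
Indeed, let $T_i=B_i\sum_x(e-g_i)(A_i,x)\phi_i(A_i,x)$. We have $|T_i|\le2$, and $T_i$ is determined by $\cG_i$ and $(A_i,B_i,\xi_i)$. Moreover,
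\[
\bE[T_i|\cG_i,J]=\eta\langle e-g_i,\phi_i\rangle,\qquad \bE[T_i|\cG_i]=0 .
\]
Thus $T_i$ and $T_i-\eta\langle e-g_i,\phi_i\rangle$ are martingale differences, for two different filtrations, and both are bounded by $4$. Azuma's inequality with deviation $\eta tn/2$ for each gives \eqref{cal}. The same proof applies with $(f_i,\cF_{i-1})$ in place of $(g_i,\cG_i)$.

\emph{Sampling.} Let $h_i$ be arrays whose rows are differences of distributions, determined by the messages and the variables of times before $i$. Given these, $\sigma(i)$ is uniform on $n-i+1$ positions. For $i\le(1-t)n$, the conditional mean of $|h_i(\sigma(i))|^2$ is therefore at most $\|h_i\|^2/t$. Every term is at most $2$, so by Azuma's inequality, w.h.p.,
\begin{equation}\label{samp}
\sum_i|h_i(\sigma(i))|^2\le t^{-1}\sum_i\|h_i\|^2+3tn .
\end{equation}

\emph{Proof of (b).} Let $\mathrm{av}_k$ denote the average over segment $k$. Put $\Lambda_k=\mathrm{av}_k\|e-f_i\|^2$ and $\Lambda_0=2$. For $k\ge2$, the array $\bar f=\mathrm{av}_{k-1}f_i$ is $\cG_i$-measurable throughout segment $k$. Expand $\|e-\bar f\|^2$ around $g_i$ and apply \eqref{cal} to $\phi_i=g_i-\bar f$. With convexity, this gives
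\[
\mathrm{av}_k\|e-g_i\|^2\le\|e-\bar f\|^2+o(1)\le\Lambda_{k-1}+o(1),
\]
where $o(1)$ is in probability. For $k=1$, the bound by $\Lambda_0$ is trivial. Next, expand $\|e-g_i\|^2$ around $f_i$, and use the calibration of $f_i$ with $\phi_i=f_i-g_i$:
\[
\mathrm{av}_k\|f_i-g_i\|^2=\mathrm{av}_k\|e-g_i\|^2-\Lambda_k+o(1)\le\Lambda_{k-1}-\Lambda_k+o(1).
\]
Summing over $k$ shows that $\sum_i\|f_i-g_i\|^2\le3n/N$ w.h.p. Put $p_i=f_i(\sigma(i))$. By \eqref{samp} with $t=N^{-1/2}$, w.h.p.\ $\sum_i|p_i-r_i|^2\le6n/\sqrt N$.

The part of $\Sigma$ not included in $\cF_{i-1}$ is conditionally independent of $J$ given $\cF_{i-1}$. Hence the law of $Z_i$ given $(M,\Sigma,Z^{i-1},\xi^{i-1})$ is $p_iV_i$. If $v>0$ is the smallest entry of all the channels $V_{\theta,r}$, then
\[
\Pr(Z^n,\xi^n|M,\Sigma)\le\prod_i(p_iV_i)(Z_i)\le\exp\Big\{v^{-1}\sqrt{|\cX|}\sum_i|p_i-r_i|\Big\}\prod_iS_i(Z_i).
\]
By the Cauchy--Schwarz inequality, (b) holds once $\sqrt{6|\cX|}\,N^{-1/4}\le v\eta$. We fix such an $N$.

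\emph{Proof of (c).} We prove by induction on $k$ that (c) holds for the sum over the first $k$ segments. The case $k=0$ is empty. Let $I$ be segment $k$, preceded by $s$ letters, and fix $0<t<1$.

Identify $\cZ$ with a cyclic group, and call $h\in\cZ^s$ \emph{sparse} if it has at most $\gamma_1n$ nonzero entries. Choose $0<\gamma_1\le t$ so small that, for large $n$, there are at most $e^{\eta^2t^4n/256}$ sparse vectors. By the induction hypothesis, $Z'^s-Z^s$ is sparse w.h.p.\ if $\gamma'$ is small enough.

Let $g_i^h$ be the array that the process $\theta'$ would compute if its first $s$ outputs were $Z^s+h$. It is defined for every $h$, since the channels are positive, and it is measurable with respect to the field $\cG_i$ of the process $\theta$. Apply \eqref{cal}, with $t^2$ in place of $t$, to $\phi_i=g_i-g_i^h$, and take a union bound over sparse $h$. It follows that w.h.p.
\[
\Big|\sum_{i\in I}\langle e-g_i,g_i-g_i'\rangle\Big|\le t^2n .
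\]
By symmetry, the same holds with $e-g_i'$ in place of $e-g_i$. Subtracting gives $\sum_I\|g_i-g_i'\|^2\le2t^2n$. Then \eqref{samp} gives $\sum_I|r_i-r_i'|^2\le5tn$ w.h.p.

The two processes use the same $\omega_i$. Given $V_i$, $V_i'$, $X_i$ and the past, the probability that $Z_i\ne Z_i'$ is therefore at most $|\cZ|\sum_z|V_i(z|X_i)-V_i'(z|X_i)|$. By uniform continuity, the sum of these bounds over $I$ is an arbitrarily small fraction of $n$ when $t$ and $\gamma'$ are small. Azuma's inequality completes the induction.
\end{proof}

\section{Derivation of the Converse}
The converse parts of all three theorems follow from one statement.

\begin{proposition}
Let $W_2$ be positive and let $(E_y,E_z)$ be $L$-attainable. There are $0<\rho_2\le\sqrt{E_z}/(w_2R_{yz})$, random input distributions $\pi$ and $r$, and a rescaling $V$ of $W_2$ that is a function of $r$, with the following properties. Put $\pi'=\bE[\pi|r]$, let $\nu$ and $\nu'$ be the laws of $\pi$ and $\pi'$, and let $\Gamma=\bE[I(\pi',V)-I(\pi,V)]\ge0$. Then
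\begin{equation}\label{propz}
a_{\rho_2}(\nu')\ge t_z,\qquad a_{\rho_2}(\nu)\ge t_z+\Gamma/\kappa_2(\rho_2).
\end{equation}
In addition, either one of the following can be arranged.
\begin{itemize}
\item[(i)] $b_0(\nu)\ge R_y-\Gamma$ and $c_0(\nu)\ge R_y+R_{yz}$.
\item[(ii)] If $W_1$ is positive and $R_{cr}(\bar\rho)<R_y$ for some $\bar\rho>0$, then $b_{\rho_1}(\nu)\ge t_y-\kappa_1(\rho_1)\Gamma$ and $c_{\rho_3}(\nu)\ge t_s$, for some $\rho_1,\rho_3\in(0,\bar\rho]$ with $\rho_1\le\sqrt{E_y}/(w_1R_y)$.
\end{itemize}
\end{proposition}

This section is its proof. Fix a small $\eta>0$. For large $n$, the two error probabilities are at most $e^{-n(E_y-\eta)}$ and $e^{-n(E_z-\eta)}$.

\subsection{The Weak Decoder}
Apply Lemma \ref{Lsteer} to $V^z_{\rho,q,r}$, with $\theta=(\rho,q)\in\Theta=[0,\rho^*]\times\cQ$ and $\rho^*=2R_{yz}^{-1}\log(1/w_2)$. Define
\[
d(\theta)=\frac1n\sum_i\log\frac{V_i(Z_i|X_i)}{W_2(Z_i|X_i)},\qquad
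\Phi(\theta)=\Big([\rho+E_z-3\eta-d(\theta)]_0^{\rho^*},\ \frac1n\sum_iS_i\Big),
\]
where the brackets denote projection onto $[0,\rho^*]$. By Lemma \ref{Ltilt}, $\Phi$ takes values in $\Theta$.

By Lemma \ref{Lsteer}(c) and uniform continuity, there is $0<\delta\le\eta/2$ such that $|\theta-\theta'|\le2\delta$ implies $|\Phi(\theta)-\Phi(\theta')|\le\eta/2$ w.h.p. Cover $\Theta$ by finitely many open balls of radius $\delta$, and call their centers the net. W.h.p.\ the implication holds for all pairs of net points at once.

Interpolate the values of $\Phi$ on the net by a continuous partition of unity subordinate to the balls. By Brouwer's theorem, the interpolation has a fixed point. Any net point $\theta$ with positive weight there satisfies $|\Phi(\theta)-\theta|\le\eta$. At such a point,
\begin{equation}\label{tuned}
\Big|\frac1n\sum_iS_i-q\Big|\le\eta,\qquad d\le E_z-2\eta,\qquad
d\ge E_z-4\eta\ \text{ or }\ \rho\ge\rho^*-\eta .
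\end{equation}
For the middle claim, $d>E_z-2\eta$ would force $\rho\le\eta$. But then $|d|\le2\eta\log(1/w_2)$, which is a contradiction for small $\eta$.

Now feed $Z^n$, restored to the original order, to the weak decoder. For each fixed $\theta$, the law of $(M,J,\Sigma,Z^n)$ has density $e^{nd(\theta)}$ with respect to its law under the true channel. Therefore
\begin{equation}\label{err}
\Pr\{\text{error},\ d(\theta)\le E_z-2\eta\}\le e^{-n\eta}.
\end{equation}

\subsection{The Strong Decoder}
In case (i), let $Y^n$ be the output of $W_1$ with input $X^n$. Put $\tilde V_i=W_1$, and let $\tilde r_i$ be a constant.

In case (ii), apply Lemma \ref{Lsteer} to $V^y_{\rho,r}$ with $\Theta=[0,\bar\rho]$. Use the same $\sigma$, but run time backwards, $i=n,\ldots,1$, and draw the other random variables afresh. Denote the process by $(\tilde r_i,Y_i)$ and mark its other quantities with tildes. The argument of Section 5.1 gives w.h.p.\ a net point that satisfies the last two claims of \eqref{tuned}, with $E_y$ and $\bar\rho$ in place of $E_z$ and $\rho^*$. The analogue of \eqref{err} holds as well.

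From now on, $\Sigma$ includes the variables $A_i,B_i$ of both processes. Let $O$ consist of $M$, $\Sigma$ and all the hints.

\subsection{Passing to the Limit}
W.h.p., net points as above exist, Lemma \ref{Lsteer}(b) holds at every net point, and each process has at most $2\eta n$ nonblank hints. Within this event, fix the most likely joint value of the selected net points and the type of the codeword. Call the resulting event $G$. The nets do not depend on $n$, so $1/\Pr(G)$ is polynomially bounded.

We keep only the processes of these fixed parameters. Under $\Pr$, they are conditionally independent given $(M,J,\Sigma)$. A star will mark quantities computed under $P^*=\Pr(\cdot|G)$. By \eqref{err}, and directly for the strong user in case (i), both decoders have vanishing error probability under $P^*$.

Let $\eta\to0$ along a sequence, with $n$ growing so fast that these error probabilities tend to zero and $\log(1/\Pr(G))=o(n)$. For any discrete random variables $F,F'$, the chain rule for divergence gives
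\begin{equation}\label{star}
0\le\bE^*[-\log\Pr(F|F')]-H^*(F|F')\le\log(1/\Pr(G))=o(n).
\end{equation}
Given $\Sigma$, the hints have entropy $o(n)$ under $P^*$. Lemma \ref{Lsteer}(b) and \eqref{star} thus give $H^*(Z^n|O)\ge-\sum_i\bE^*\log S_i(Z_i)-o(n)$. Since $S_i$ is a function of $(O,Z^{i-1})$, this means that
\begin{equation}\label{pred}
0\le\sum_i\bE^*D\big(P^*_{Z_i|O,Z^{i-1}}\big\|S_i\big)
=-\sum_i\bE^*\log S_i(Z_i)-H^*(Z^n|O)=o(n).
\end{equation}

Let $T$ be an independent uniform time index, and put
\[
\Omega=(T,O,Z^{T-1},Y_{T+1}^n),\qquad \pi_T=P^*(X_T=\cdot\,|\Omega).
\]
Both $r_T$ and $\tilde r_T$ are functions of $\Omega$. Pass to a subsequence along which the parameters converge, to $(\rho_2,q)$ and, in case (ii), to $\rho_1$. We may also assume that $(\pi_T,r_T,\tilde r_T,X_T,Y_T,Z_T)$ converges in law, under $P^*$, to some $(\pi,r,\tilde r,X,Y,Z)$.

Put $V=V^z_{\rho_2,q,r}$ and $S=rV$. Put $\tilde V=W_1$ in case (i), and $\tilde V=V^y_{\rho_1,\tilde r}$, $\tilde S=\tilde r\tilde V$ in case (ii). Given $(\pi,r,\tilde r)$, the law of $X$ is $\pi$. The limiting codeword type is $P_X=\bE\pi$. By the chain rule again,
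\[
\sum_i\bE^*D\big(P^*_{Z_i|M,J,\Sigma,Y^n,Z^{i-1}}\big\|V_i(\cdot|X_i)\big)=o(n),
\]
and likewise for $Y_i$, with the roles exchanged and time reversed. By Pinsker's inequality, given $(\pi,r,\tilde r,X)$, the laws of $Z$ and $Y$ are $V_X$ and $\tilde V_X$. For the same reason,
\[
H^*(Z_T|\Omega)\to\bE H(\pi V),\qquad H^*(Y_T|\Omega)\to\bE H(\pi\tilde V).
\]
By \eqref{pred}, the law of $Z$ given $r$ is $S$. Together with \eqref{tuned}, this gives
\begin{equation}\label{consist}
\pi'V=S,\qquad \bE S=q,\qquad \Gamma=\bE D(\pi V\|S).
\end{equation}

Csisz\'ar's sum identity \cite{EK}, which is valid for any joint law, states that
\[
n^{-1}H^*(Y^n|O)-H^*(Y_T|\Omega)=n^{-1}H^*(Z^n|O)-H^*(Z_T|\Omega).
\]
By \eqref{pred}, the right side tends to $\Gamma$. In case (ii), \eqref{pred} also holds for the process $Y$. We conclude that
\begin{equation}\label{consisty}
\bE[\pi|\tilde r]\,\tilde V=\tilde S,\qquad \Gamma=\bE D(\pi\tilde V\|\tilde S).
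\end{equation}

Finally, we use Fano's inequality under $P^*$, in its list form for the weak user. By \eqref{star}, and since the hints have entropy $o(n)$,
\begin{align*}
nR_{yz}-o(n)&\le I^*(M;Z^n|\Sigma)\le-\textstyle\sum_i\bE^*\log q(Z_i)-H^*(Z^n|O),\\
nR_y-o(n)&\le I^*(J;Y^n|O)\le H^*(Y^n|O)+\textstyle\sum_i\bE^*\log\tilde V_i(Y_i|X_i)+o(n).
\end{align*}
In the limit,
\begin{equation}\label{rates}
R_{yz}\le\bE\log\frac{S(Z)}{q(Z)},\qquad R_y\le\bE I(\pi,\tilde V)+\Gamma .
\end{equation}

\subsection{The Single-Letter Bounds}
\emph{The common rate.} Let $d=\bE D(V\|W_2|\pi)$. By \eqref{tuned}, $d=E_z$ unless $\rho_2=\rho^*$. By \eqref{tilt}, \eqref{rates}, \eqref{kx} and Jensen's inequality,
\[
d+\rho_2R_{yz}\le\bE\log k_X\le\min\{\log(1/w_2),\sqrt d/w_2\}.
\]
Hence $\rho_2<\rho^*$, so $d=E_z$. It follows that $\rho_2>0$, that $\rho_2$ obeys the stated bound, and that $\bE\ell(\pi')=\bE\ell(\pi)\ge t_z$.

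Fix $q'$ in \eqref{Zid}. Since $\bE S=q$, we have $\bE\lambda=1$, and so $\bE\log\lambda\le0$. Averaging \eqref{Zid} at $\pi'$ gives the first inequality of \eqref{propz}. For the second, we average it at $\pi$, and must show that
\begin{equation}\label{gap}
\bE D_\alpha(\pi V\|S')\ge\Gamma/\kappa_2(\rho_2),\qquad \alpha=1/(1+\rho_2).
\end{equation}

Condition on $r$, which fixes $V$, $S$ and $S'$. Let $\hat S$ minimize $\bE[D_\alpha(\pi V\|\cdot)|r]$. It is positive, and stationarity shows that $\hat S^\alpha$ is a positive mixture of the vectors $(\pi V)^\alpha$. Rescaling preserves cross-ratios, so any two mixtures $b,b'$ of the rows of $V$ satisfy $b(z)b'(z')\le e^{\Delta_2}b(z')b'(z)$. Raising this to the power $\alpha$ and mixing over $b'$ shows that it also holds with $\hat S$ in place of $b'$. Lemma \ref{Lren} therefore applies:
\[
\kappa_2(\rho_2)\,\bE[D_\alpha(\pi V\|S')|r]\ge\bE[D(\pi V\|\hat S)|r]\ge\bE[D(\pi V\|S)|r].
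\]
The last step holds because $S=\bE[\pi V|r]$. By \eqref{consist}, this proves \eqref{gap}.

\emph{The private rate.} In case (i), \eqref{rates} is the required bound. In case (ii), \eqref{consisty} and \eqref{rates} give
\[
R_y\le\bE\log\frac{\tilde V(Y|X)}{\tilde S(Y)}=\bE I(\tilde\pi,\tilde V),\qquad \tilde\pi=\bE[\pi|\tilde r].
\]
By the uniqueness in Lemma \ref{Ltilt}, $\tilde V=V^y_{\rho_1,\tilde\pi}$. Thus $R_y\le R_{cr}(\rho_1)$, and so $\rho_1\ne\bar\rho$. As before, it follows that $\bE D(\tilde V\|W_1|\pi)=E_y$, that $0<\rho_1\le\sqrt{E_y}/(w_1R_y)$, and that $\bE\tilde\ell(\pi)\ge t_y$. The cross-ratios of $\tilde V$ are at most $e^{\Delta_1/(1+\rho_1)}$. By \eqref{Yid}, Lemma \ref{Lren} and \eqref{consisty},
\[
b_{\rho_1}(\nu)\ge t_y-\bE D_{1+\rho_1}(\pi\tilde V\|\tilde S)\ge t_y-\kappa_1(\rho_1)\Gamma .
\]

\emph{The sum rate.} The codewords of the type fixed in $G$ form a single-user code for $W_1$, with asymptotic rate at least $R_y+R_{yz}$ and exponent at least $E_y$. By the sphere-packing bound for constant composition codes \cite[Ch.\ 10]{CK},
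\[
D(V'\|W_1|P_X)<E_y\quad\text{implies}\quad I(P_X,V')\ge R_y+R_{yz}.
\]
In case (i), take $V'=W_1$. In case (ii), take $V'=V^y_{\rho,P_X}$. Its divergence is continuous in $\rho$ and vanishes at $0$. At $\bar\rho$ it is at least $E_y$, because $R_{cr}(\bar\rho)<R_y$. Let $\rho_3$ be the first point at which it equals $E_y$. By continuity, $I(P_X,V')\ge R_y+R_{yz}$ there, so $c_{\rho_3}(P_X)\ge t_s$. This proves the proposition. \qed

\section{Proofs of the Theorems and Examples}
\subsection{Proofs}
Taking $q'$ to be a row of $W_2$, convexity, \eqref{var} and Lemma \ref{Lren} give
\[
a_\rho(\nu)\le\max_xD_\alpha(W_2(\cdot|x)\|q')\le\frac{\Delta_2^2}{8(1+\rho)} .
\]
This yields the stated bound on $K$. Lemma \ref{Lcard} and \eqref{kx} give $\rho a_\rho\le\log(1/w_2)$. They also give $a_{1/2}/2\le\sqrt{d/2}/w_2$, where $d$ is the divergence of the minimizer for $\rho=1/2$. Hence $a_0\ge a_{1/2}\ge a_1+d\ge a_1+w_2^2a_1^2/2$, as claimed in Section 3.

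\begin{proof}[Proof of Theorem 1]
Let $\nu_0$ be the point mass at a capacity-achieving input of $W_1$, so that $a_\rho(\nu_0)=0$ and $b_0(\nu_0)=c_0(\nu_0)=C_1$.

For the upper bound, apply Proposition 1(i). By Lemma \ref{Lcard}, it suffices to find a law with $a_{\rho_2}\ge t_z$, $b_0\ge R_y$ and $c_0\ge R_y+R_{yz}$.

Under (A), Jensen's inequality given $r$ yields $b_0(\nu')-b_0(\nu)\ge\Gamma$. Since $\nu'$ and $\nu$ have the same mean, $\nu'$ is such a law.

Under (B), write $\kappa=\kappa_2(\rho_2)$. By \eqref{propz}, $R_{yz}\le\kappa t_z\le K$. Both $\nu$ and $\nu_0$ therefore satisfy
\[
b_0+\kappa a_{\rho_2}\ge R_y+\kappa t_z,\qquad c_0\ge R_y+R_{yz},
\]
and by concavity so does every mixture of them. If $b_0(\nu)\ge R_y$, take $\nu$. Otherwise take the mixture with $b_0=R_y$, which then has $a_{\rho_2}\ge t_z$.

For the lower bound, take $P\in\cP$ and $\rho\le L$ with $a_\rho(P)>R_{yz}$. Then $C_1>R_y+R_{yz}$. Under (A) this follows from $I(U;Y)\ge I(U;Z)$, and under (B) from $R_{yz}<K$. Mixing $P$ with a small weight $t$ of $\nu_0$ makes both constraints of $\cP$ strict, and leaves $a_\rho$ at least $(1-t)a_\rho(P)$. Hence \eqref{rc} holds with some $E_y>0$ and with $E_z$ arbitrarily close to $\rho[a_\rho(P)-R_{yz}]$.

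Finally, either condition for equality implies $a_\rho(P)\le R_{yz}$ for all $P\in\cP$ and $\rho>L$. Then $E_{sp}=E_{r,L}$.
\end{proof}

\begin{proof}[Proof of Theorem 2]
Since $R_{cr}(\bar\rho)\to0$ as $\bar\rho\to\infty$, Proposition 1(ii) applies. Eliminating $\Gamma\ge0$ gives \eqref{outer} for $\nu$, and Lemma \ref{Lcard} supplies $P$.
\end{proof}

\begin{proof}[Proof of Theorem 3]
Only the converse needs proof. Apply Proposition 1(ii). The concavity hypothesis and Jensen's inequality given $r$ yield $b_{\rho_1}(\nu')-b_{\rho_1}(\nu)\ge\kappa_1(\rho_1)\Gamma$. Thus $\nu'$ satisfies \eqref{rc}, and Lemma \ref{Lcard} replaces it by an ensemble $P\in\cP$. Since $a_{\rho_2}(P)>R_{yz}$, the last paragraph of the proof of Theorem 1 shows that $\rho_2\le L$.
\end{proof}

\subsection{Results for Binary Channels}
Let $W_2$ be a BSC with crossover probability $0<p<1/2$. Write $\bar s=1-s$ for a probability $s$, identify $\pi$ with $\beta=\pi(1)$, and put $u=\beta\bar\beta$. A rescaling of $W_2$ has $V(1|0)=t/(1+t)$ and $V(1|1)=\tau t/(1+\tau t)$, where $t>0$ and $\tau=(\bar p/p)^2$. Direct differentiation gives
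\[
\frac1{-\partial_\beta^2I(\beta,V)}
=\frac{(\bar\beta+\beta\tau+\tau t)\,(1+(\beta+\bar\beta\tau)t)}{(\tau-1)^2\,t}
\ \ge\ (\sqrt{g+u}+\sqrt g)^2,\qquad g=\frac{(p\bar p)^2}{(1-2p)^2}.
\]
The right side is the minimum over $t$. Condition (A) thus says that the corresponding reciprocal for $W_1$ is at most $(\sqrt{g+u}+\sqrt g)^2$.

\emph{Two BSCs.} If $W_1$ has crossover probability $p_y<1/2$, its reciprocal is $u+p_y\bar p_y/(1-2p_y)^2$. Since $(\sqrt{g+u}+\sqrt g)^2\ge u+4g$, with equality at $u=0$, condition (A) is equivalent to
\begin{equation}\label{bsc}
\frac{p_y\bar p_y}{(1-2p_y)^2}\le\frac{4(p\bar p)^2}{(1-2p)^2}.
\end{equation}
For $p=0.3$, this holds for all $p_y\le0.285$. It includes the pair $p_y=0.05$, $p=0.3$ of \cite{KaM}.

\emph{An erasure channel and a BSC.} If $W_1$ has erasure probability $\epsilon$, its reciprocal is $u/(1-\epsilon)$. The ratio $u/(\sqrt{g+u}+\sqrt g)^2$ increases in $u$ and equals $(1-2p)^2$ at $u=1/4$. Hence (A) is equivalent to $\epsilon\le4p\bar p$. This is the whole range in which $W_1$ is less noisy than $W_2$. The pair is degraded only for $\epsilon\le2p$ \cite[Ch.\ 5]{EK}.

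In both cases, averaging an ensemble with its mirror image preserves $b_0$ and does not decrease $a_\rho$. We may therefore take $q$ uniform in Lemma \ref{Lcard}. By the proof of Lemma \ref{Ltilt}, the function \eqref{E0} is then the maximum of $\bE e_\rho(\beta)$ over laws of $\beta$ with $\bE I(\beta,W_1)\ge R_y$, where
\[
e_\rho(\beta)=\rho\log2-\min_{0<s<1}\big\{\bar\beta\log(\bar p\,\bar s^{-\rho}+p\,s^{-\rho})+\beta\log(p\,\bar s^{-\rho}+\bar p\,s^{-\rho})\big\}.
\]

We turn to the hypothesis of Theorem 3. The function $c_\rho$ is the minimum, over the channels $\tilde V=V^y_{\rho,r}$, of $I(\pi,\tilde V)$ plus a linear term. It therefore suffices that each $I(\cdot,\tilde V)-\kappa_1(\rho)I(\cdot,V)$ be concave. For two BSCs with $p_y>0$ and strict inequality in \eqref{bsc}, this holds for some $\bar\rho>0$, since $\tilde V\to W_1$ uniformly and $\kappa_1\to1$ as $\rho\to0$. For fixed $0<p_y<1/2$, it holds with $\bar\rho=1$ when $p$ is close enough to $1/2$, since then $g$ is large while the rows of $\tilde V$ stay uniformly apart.

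Finally, Theorem 1 fails if (A) and (B) are simply dropped. Take two BSCs with $p<p_y<1/2$, and let $R_y\uparrow C_1$ with $R_y+R_{yz}<C_1$. Then $\beta$ concentrates at $1/2$ for all ensembles in $\cP$, so $Z$ can be made independent of $U$ at vanishing divergence. Hence $E_{sp}\to0$. On the other hand, a weak user who decodes both messages of a single-user random code keeps an exponent bounded away from zero.

\appendix
\section{Appendix}
\subsection{Proof of Lemma \ref{Ltilt}}
For $\rho=0$, the solution is $S=rW$. For $\rho>0$, the equation $S=rV$ is the stationarity condition on the simplex for
\[
\sum_xr(x)\log\sum_zW_2(z|x)\Big(\frac{q(z)}{S(z)}\Big)^\rho
\quad\text{or}\quad
-\sum_xr(x)\log\sum_yW_1(y|x)^\alpha S(y)^{1-\alpha},
\]
respectively. Both functions are strictly convex in $S$. At the boundary, the first is infinite and the second has inward slope $-\infty$. Each thus has a unique stationary point, its minimizer.

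For the weak user, $S=rV$ reads $S=Cq^{1-\alpha}m^\alpha$, where $m$ is a mixture of the rows of $W_2$. H\"older's inequality gives $C\ge1$, so $S\ge w_2$. For the strong user, $V_x=C_xW_x^\alpha S^{1-\alpha}$ with $C_x\ge1$, so $S^\alpha=\sum_xr(x)C_xW_x^\alpha\ge w_1^\alpha$. Continuity follows, because $S$ is the unique solution of a continuous equation in a compact set. \qed

\subsection{Proof of Lemma \ref{Lren}}
Let $\psi(t)=\log\sum b^tS^{1-t}$, so that $\psi(0)=\psi(1)=0$. Then $D_s/s$ is the second divided difference of $\psi$ at $0,1,s$:
\[
D_s(b\|S)/s=\iint_{t_1,t_2\ge0,\ t_1+t_2\le1}\psi''(t_1+st_2)\,dt_1\,dt_2 .
\]
This includes $s=1$, where $D_1=D$. The derivatives $\psi''$ and $\psi'''$ are the second and third central moments of $\log(b/S)$ under a tilted law. Hence $\psi''\le\Delta^2/4$ and $|\psi'''|\le\Delta\psi''$, the self-concordance property used in \cite{Bach}. The integrands for $s$ and for $1$ are therefore within a factor $e^{\Delta|s-1|}$ of each other, and both claims follow. \qed

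\subsection{Proof of Lemma \ref{Lcard}}
By Lemma \ref{Ltilt}, $q\mapsto\bE[\pi V^z_{\rho,q,\pi}]$ maps $\cQ$ continuously into itself, so it has a fixed point. For such a $q$, the choice $q'=q$, $V'=V^z_{\rho,q,\pi}$ gives $a_\rho(\nu)\le\bE\ell(\pi)$. The reverse inequality follows from \eqref{Zid}, since $\bE\lambda=1$.

By the support lemma \cite[App.\ C]{EK}, the means of $k$ continuous functions on the simplex can be preserved by a law with at most $k$ atoms. Apply it to $|\cX|-1$ coordinates of $\pi$, $|\cZ|-1$ coordinates of $\pi V^z_{\rho,q,\pi}$, and the functions $\ell(\pi)$ and $c_{\rho'}(\pi)$. The new law has the same fixed point $q$, and hence the same $a_\rho$. \qed

\begin{thebibliography}{99}
\bibitem{Cover} T. M. Cover, ``Broadcast channels,'' \emph{IEEE Trans. Inf. Theory}, vol. 18, 1972.
\bibitem{KM} J. K\"orner and K. Marton, ``General broadcast channels with degraded message sets,'' \emph{IEEE Trans. Inf. Theory}, vol. 23, 1977.
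\bibitem{Bergmans} P. P. Bergmans, ``Random coding theorem for broadcast channels with degraded components,'' \emph{IEEE Trans. Inf. Theory}, vol. 19, 1973.
\bibitem{Gal} R. G. Gallager, ``Capacity and coding for degraded broadcast channels,'' \emph{Probl. Peredachi Inf.}, vol. 10, no. 3, 1974.
\bibitem{KS} J. K\"orner and A. Sgarro, ``Universally attainable error exponents for broadcast channels with degraded message sets,'' \emph{IEEE Trans. Inf. Theory}, vol. 26, 1980.
\bibitem{KaM} Y. Kaspi and N. Merhav, ``Error exponents for broadcast channels with degraded message sets,'' arXiv:0906.1339, 2009.
\bibitem{AM} R. Averbuch and N. Merhav, ``Exact random coding exponents and universal decoders for the asymmetric broadcast channel,'' arXiv:1702.08003, 2017.
\bibitem{AWM} R. Averbuch, N. Weinberger and N. Merhav, ``Expurgated bounds for the asymmetric broadcast channel,'' arXiv:1711.10299, 2017.
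\bibitem{SGB} C. E. Shannon, R. G. Gallager and E. R. Berlekamp, ``Lower bounds to error probability for coding on discrete memoryless channels. I,'' \emph{Inf. Control}, vol. 10, 1967.
\bibitem{WPA} L. Weng, S. S. Pradhan and A. Anastasopoulos, ``Error exponent regions for Gaussian broadcast and multiple-access channels,'' \emph{IEEE Trans. Inf. Theory}, vol. 54, 2008.
\bibitem{Tan} V. Y. F. Tan, ``Second-order asymptotics for the scalar Gaussian broadcast channel,'' arXiv:2611.01583, 2026.
\bibitem{CK} I. Csisz\'ar and J. K\"orner, \emph{Information Theory: Coding Theorems for Discrete Memoryless Systems}, 2nd ed., Cambridge Univ. Press, 2011.
\bibitem{Nak} B. Nakibo\u{g}lu, ``The sphere packing bound for DSPCs with feedback \`a la Augustin,'' arXiv:1806.11531, 2018.
\bibitem{Mon} A. Montanari, ``Estimating random variables from random sparse observations,'' \emph{Eur. Trans. Telecommun.}, vol. 19, 2008.
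\bibitem{TW} H. Tyagi and S. Watanabe, ``Strong converse using change of measure arguments,'' arXiv:1805.04625, 2018.
\bibitem{EH} T. van Erven and P. Harremo\"es, ``R\'enyi divergence and Kullback--Leibler divergence,'' \emph{IEEE Trans. Inf. Theory}, vol. 60, 2014.
\bibitem{EK} A. El Gamal and Y.-H. Kim, \emph{Network Information Theory}, Cambridge Univ. Press, 2011.
\bibitem{Bach} F. Bach, ``Self-concordant analysis for logistic regression,'' \emph{Electron. J. Stat.}, vol. 4, 2010.
\end{thebibliography}
\end{document}
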